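# How Long Can STORM-PG Run Without a Restart?

Claude

*Autonomous unpublished manuscript*

## Abstract

STORM-PG replaces the periodic restarts of variance-reduced policy gradient by an exponential moving average, so that training can go on indefinitely. Its analysis assumes uniformly bounded importance weight variance, which softmax and Gaussian policies violate. We determine what the unmodified single-trajectory algorithm does without that assumption. Let $\eta$ be the step size and $\alpha$ the averaging rate. If $\eta\le c\alpha\log(1/\alpha)$, the usual convergence bound holds at all times. If $C\alpha\log(1/\alpha)\le\eta\le c\sqrt\alpha$, it holds for $\eta^{-\Theta(\alpha/\eta^2)}$ iterations and, in the worst case, no longer. On a one-parameter bandit, the iterates almost surely leave the near-stationary region for good. Consequently, reaching accuracy $\epsilon$ takes $O(\epsilon^{-3})$ trajectories, but a tuning that also keeps this accuracy needs $\Theta(\epsilon^{-4}/\log(1/\epsilon))$. With restarts, $O(\epsilon^{-3})$ suffices for both.

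## 1 Introduction

Plain policy gradient finds an $\epsilon$-stationary policy from $O(\epsilon^{-4})$ trajectories. Variance reduction with importance weights (Papini et al., 2018) lowers this to $O(\epsilon^{-3})$ when a recursive estimator is restarted regularly from a fresh batch (Xu et al., 2020). Yuan, Lian, Liu and Zhou (2020) obtained the same rate with STORM-PG, which uses the moving average of Cutkosky and Orabona (2019) and never restarts. Their step size does not depend on the length of the run, and they present continuous training as a main benefit.

These analyses assume that the importance weights between any two policies have uniformly bounded variance. The results we know that avoid this assumption change the algorithm. They use Hessians (Shen et al., 2019), truncated steps (Zhang et al., 2021), normalized steps (Barakat et al., 2023) or defensive sampling (Paczolay et al., 2024; Cesani et al., 2026). They leave open whether any change is needed.

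The issue is sharpest for STORM-PG. A large weight produces a long step, a long step permits larger weights, and no restart interrupts this feedback. We therefore ask: *without the assumption, can the moving average replace restarting, and for how long?*

**Our Contributions.** For STORM-PG with constant parameters and one trajectory per iteration, we prove the following.

- The $O(\epsilon^{-3})$ complexity needs neither the assumption nor a modification, even for Gaussian policies.
- The convergence bound holds at all times up to the threshold $\eta\asymp\alpha\log(1/\alpha)$ and fails beyond it. The standard tuning $\eta\asymp\sqrt\alpha$ lies far beyond it.
- Beyond the threshold, the worst-case lifetime is $\eta^{-\Theta(\alpha/\eta^2)}$, which is polynomial in $1/\epsilon$ at the standard tuning. The failure is almost sure and permanent.
- Tunings that stay accurate improve on $\epsilon^{-4}$ by exactly one logarithmic factor.

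Two known phenomena suggested our counterexample: heavy tails caused by multiplicative noise (Kesten, 1973; Hodgkinson and Mahoney, 2021), and phase-locked orbits of kicked systems (Chirikov, 1979).

| Algorithm | Weight assumption | Safeguard | Trajectories |
|---|---|---|---|
| SRVR-PG (Xu et al.) | yes | restarts | $O(\epsilon^{-3})$ |
| STORM-PG (Yuan et al.) | yes | none | $O(\epsilon^{-3})$ |
| N-VR-PG (Barakat et al.) | no | normalization | $\tilde O(\epsilon^{-3})$ |
| DEF-PG (Paczolay et al.) | no | defensive sampling, restarts | $O(\epsilon^{-3})$ |
| STORM-PG, stopped in time (here) | no | none | $O(\epsilon^{-3})$ |
| STORM-PG, permanently accurate (here) | no | restarts | $O(\epsilon^{-3})$ |
| STORM-PG, permanently accurate (here) | no | none | $\Theta(\epsilon^{-4}/\log(1/\epsilon))$ |

**Notational Conventions.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean, and $\|V\|_p=(\mathbb E\|V\|^p)^{1/p}$. When we study one transition, expectations are conditional on the current state, and a superscript $+$ marks the next value.

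**Organization.** Sections 2–4 give the setting. Section 5 states the results, Section 6 proves them, and Section 7 concludes. Auxiliary lemmas are proved in the appendix.

## 2 Policy Gradient Preliminaries

Consider a Markov decision process with horizon $H$, discount $\gamma\le1$ and policies $\pi_\xi$. The objective is $L(\xi)=\mathbb E\sum_{h<H}\gamma^hr(s_h,a_h)$. For a trajectory drawn with parameter $y$, the importance-weighted GPOMDP estimator at $x$ is
$$d^y(x)=\sum_{h<H}\gamma^hr(s_h,a_h)\,w_hZ_h,\qquad w_h=\prod_{t\le h}\frac{\pi_x(a_t|s_t)}{\pi_y(a_t|s_t)},\qquad Z_h=\sum_{t\le h}\nabla\log\pi_x(a_t|s_t).$$
Its mean is $\nabla L(x)$. We write $d(y)=d^y(y)$. A *Gaussian policy* has fixed variance and a mean that is linear in $\xi$ with bounded features.

## 3 The STORM-PG Algorithm

Fix $\eta>0$ and $\alpha\in(0,1]$, and put $\beta=1-\alpha$. Let $g_0$ be the average of $S_0$ independent copies of $d(\xi_0)$. With one fresh trajectory per iteration, set
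$$\xi_{t+1}=\xi_t+\eta g_t,\qquad g_{t+1}=d(\xi_{t+1})+\beta\,[g_t-d^{\xi_{t+1}}(\xi_t)].$$
This is mini-batch size one, which matches the parameters stated in the complexity corollary of Yuan et al. A *restart* begins the algorithm again from the current iterate.

At a state $(x,g)$, write $v=\eta g$, $y=x+v$ and $e=g-\nabla L(x)$. Then
$$g^+=\beta g+X,\qquad e^+=\beta e+Y,\qquad X=\alpha d(y)+\beta[d(y)-d^y(x)],\qquad Y=X-\mathbb EX.\tag{1}$$

*Rescaling by $\kappa$* replaces $\pi_x$ by $\pi_{x/\kappa}$. The run with step $\eta$ on the rescaled problem is $(\kappa\xi_t,g_t/\kappa)$, where $(\xi_t,g_t)$ is the original run with step $\eta/\kappa^2$.

## 4 Definitions and Assumptions

**Assumption 1.** $|r|\le R$, $\|\nabla\log\pi_\xi\|\le M$ and $\|\nabla^2\log\pi_\xi\|\le N$ everywhere.

Nothing is assumed about the weights. Let $\mathcal U$ be the class of problems that satisfy Assumption 1 with $H=R=M=N=1$.

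**Definition 2.** Let $G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla L(\xi_t)\|^2$. A method is *permanently $\epsilon$-accurate from $T_0$* if $G_T\le\epsilon^2$ for every $T\ge T_0$, every problem in $\mathcal U$ and every $\xi_0$. Its *cost* is the number of trajectories used in the first $T_0$ iterations.

## 5 Convergence Analysis

**Lemma 3.** Under Assumption 1 there is $K=K(R,M,N,H)\ge1$ such that:

(a) $\sup L-\inf L\le K$. For all $p\ge2$ and $\|x-y\|\le1$, we have $\|d(y)\|_p\le K$ and $\|d(y)-d^y(x)\|_p\le K\|x-y\|$.

(b) For all $x,y$, we have $\mathbb E\|d^y(x)\|\le K$ and $\|d(y)-d^y(x)\|\le K\|x-y\|e^{K\|x-y\|}$.

For Gaussian policies with bounded rewards, (a) holds for each fixed $p$, with $K$ depending also on $p$.

The next lemma records two elementary limits on any tuning.

**Lemma 4.** Let $\eta^2\le\alpha$ and $\epsilon\le c$. If STORM-PG is permanently $\epsilon$-accurate from $T_0$, then $T_0\ge c/(\eta\epsilon^2)$ and $\min(\alpha,\eta)\le C\epsilon^2$.

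The bound of Yuan et al. has the form
$$\mathcal E_T=\frac{2K}{\eta T}+\frac{K^2}{\alpha S_0T}+2K^2\alpha .$$
Our three theorems determine when it survives without the weight assumption.

**Theorem 5 (Stability for all time).** Under Assumption 1, if $\eta\le\alpha\log(1/\alpha)/(128K^2)$, then $G_T\le\mathcal E_T$ for every $T$.

**Theorem 6 (Stability for a finite time).** Suppose Lemma 3(a) holds for some $p\ge2$, and $16pK^2\eta^2\le\alpha\le\eta$. Then
$$G_T\le\mathcal E_T+K^2T(3K\eta)^p .$$

**Theorem 7 (Permanent failure).** Let $\alpha\le c$ and $C\alpha\log(1/\alpha)\le\eta\le\sqrt\alpha$. There is a problem in $\mathcal U$ with one parameter and twelve actions such that, for every $\xi_0$ and $S_0$,
$$\mathbb E\,\#\Big\{t\ge0:\ |L'(\xi_t)|<\frac{c}{\log(1/\eta)}\Big\}\le\eta^{-C\alpha/\eta^2}.$$

The count is over the whole infinite run. Thus almost surely only finitely many iterates are nearly stationary.

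**Corollary 8 (Lifetime).** Let $\alpha\le c$ and $C\alpha\log(1/\alpha)\le\eta\le c\sqrt\alpha$. On every problem in $\mathcal U$, $G_T\le2\mathcal E_T$ for all $T\le\eta^{-c\alpha/\eta^2}$. On some problem in $\mathcal U$, $G_T\ge c/\log^2(1/\eta)$ for all $T\ge\eta^{-C\alpha/\eta^2}$.

**Corollary 9 (Sample complexity).** As $\epsilon\to0$:

1. Under Assumption 1, or for Gaussian policies with bounded rewards, STORM-PG attains $G_T\le\epsilon^2$ with $O(\epsilon^{-3})$ trajectories.
2. With restarts, it is permanently $\epsilon$-accurate at cost $O(\epsilon^{-3})$.
3. Without restarts, the least cost of permanent $\epsilon$-accuracy over all $(\eta,\alpha,S_0)$ with $\eta^2\le\alpha$ is $\Theta(\epsilon^{-4}/\log(1/\epsilon))$.

**Remark 10.** Theorem 6 applies even when the estimator has infinite variance. Take $H=1$, $r\equiv1$, $\pi_\xi=\mathcal N(\xi,1)$ and $\alpha<1$. Then $d^y(x)=(Z+v)e^{-vZ-v^2/2}$ with $Z$ standard normal, and its second moment is $(1+v^2)e^{v^2}$. Given $g_0\ne0$, the variable $g_1$ has a lognormal tail, so $\mathbb Eg_2^2=\infty$.

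**Remark 11.** The problem in Theorem 7 has weights at most $C\alpha^{-7}$, so it meets all the assumptions of Yuan et al. Their main theorem is printed with a step-size condition that does not involve the weight bound, while its proof uses a constant that does. Theorem 7 shows that this dependence cannot be removed.

## 6 Proof of Main Results

By Lemma 3(a), $\nabla L$ is bounded by $K$ and is $K$-Lipschitz. The hypotheses of Theorems 5 and 6 imply $K\eta\le1/2$, so
$$L(y)-L(x)\ge\tfrac\eta2\|\nabla L(x)\|^2+\tfrac\eta4\|g\|^2-\tfrac\eta2\|e\|^2.\tag{2}$$

### 6.1 Proof of Theorem 5

Let $A=16K/\alpha$. Let $\Psi$ be the Huber function, equal to $\|e\|^2$ for $\|e\|\le A$ and to $2A\|e\|-A^2$ otherwise. It is convex and $2A$-Lipschitz, and its gradient is $2$-Lipschitz. Hence
$$\mathbb E\Psi(e^+)\le\beta\Psi(e)+\min\{\mathbb E\|Y\|^2,\ 2A\,\mathbb E\|Y\|\}.$$
We claim that $\Theta=L(x)-\frac\eta{2\alpha}\Psi(e)$ satisfies
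$$\mathbb E\Theta^+-\Theta\ge\tfrac\eta2\|\nabla L(x)\|^2-K^2\eta\alpha.\tag{3}$$

If $\|e\|\le A$, then $\|v\|\le2A\eta$, so $e^{2K\|v\|}\le\alpha^{-1/2}$. Lemma 3 and the bound on $\eta$ give
$$\mathbb E\|Y\|^2\le2K^2\alpha^2+2K^2\eta^2\alpha^{-1/2}\|g\|^2\le2K^2\alpha^2+\tfrac\alpha2\|g\|^2.$$
Together with (2), this gives (3).

If $\|e\|>A$, then $\Psi(e)\ge A\|e\|$. Since $\mathbb E\|Y\|\le4K$,
$$\mathbb E\Psi(e^+)-\Psi(e)\le-16K\|e\|+8KA\le-8K\|e\|.$$
Also $L(y)-L(x)\ge-2K\eta\|e\|$. So $\Theta$ has drift at least $2K\eta\|e\|\ge\eta K^2$, which gives (3) again.

Summing (3) and using $\mathbb E\Psi(e_0)\le K^2/S_0$ completes the proof. ∎

### 6.2 Proof of Theorem 6

We use the following inequality: if $p\ge2$ and $\mathbb E[W|V]=0$, then $\|V+W\|_p^2\le\|V\|_p^2+(p-1)\|W\|_p^2$. This is the subquadratic averages inequality in Huang et al. (2022), applied to column vectors.

Let $t_*=\min\{t:\eta\|g_t\|>1\}$, $I_t=\mathbf 1\{t<t_*\}$ and $a_t=\|e_t\mathbf 1\{t\le t_*\}\|_p$. We have $a_0\le2K$. If $a_t\le2K$, then by (1),
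$$\|Y_tI_t\|_p\le2K(\alpha+3K\eta)\le8K^2\eta,\qquad a_{t+1}^2\le4K^2(1-\alpha)+64pK^4\eta^2\le4K^2.$$
Thus $\|g_t\mathbf 1\{t\le t_*\}\|_p\le3K$ for all $t$. Markov's inequality gives $\mathbb P(t_*<T)\le T(3K\eta)^p$.

Before $t_*$ we have $\mathbb E\|Y\|^2\le2K^2(\alpha^2+\eta^2\|g\|^2)$. Summing the error recursion gives
$$\sum_{t<T}\mathbb E[I_t\|e_t\|^2]\le\frac{K^2}{\alpha S_0}+2K^2\alpha T+\frac12\sum_{t<T}\mathbb E[I_t\|g_t\|^2].$$
Summing (2) over $t<\min(T,t_*)$ then gives $\sum_{t<T}\mathbb E[I_t\|\nabla L(\xi_t)\|^2]\le T\mathcal E_T$. The remaining times contribute at most $K^2\,\mathbb P(t_*<T)$ to $G_T$. ∎

### 6.3 Proof of Theorem 7

After a long step, the importance weight can usually be well below its mean. Part of the old gradient is then never subtracted, and this remainder keeps the iterate moving. A rare large weight restores unbiasedness. We arrange that the rare event merely reverses the motion, and that noise eventually carries the iterate into this regime.

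By rescaling with a constant, it suffices to build a problem with $M,N\le C$. Put
$$\mu=\alpha/\eta,\qquad J=6\log(1/\alpha),\qquad D=100J,\qquad P=1/(200\mu),\qquad F=1/10 .$$
The hypotheses let us take $\eta$, $1/J$ and $\mu J$ below any fixed constant. In particular $P\gg D$.

**The sites.** Let $n_+=2$ and $n_-=3$, and define
$$k_\pm=\frac{\pm\frac1{200}-(1-\beta^{n_\pm})F}{\beta/2+\alpha},\qquad E_\pm=\frac{\beta k_\pm}{2(1-\beta^{n_\pm})},\qquad\bar q_\pm=\frac{\beta k_\pm}{2(E_\pm-E_\mp)},\qquad \bar q_0=1-\bar q_+-\bar q_- .$$
Then $k_\pm=\pm\frac1{100}+O(\alpha)$, $\pm E_\pm\asymp1/\alpha$ and $\bar q_\pm\asymp\alpha$. Set
$$g_{\pm,j}=\beta^j(F+E_\pm)+k_\pm\mathbf 1\{j=n_\pm-1\},\qquad\sigma_{\pm,j}=\eta\sum_{0\le l<j}g_{\pm,l}.$$
The choice of $k_\pm$ gives $\sigma_{\pm,n_\pm}=\pm P$ exactly, and $\sigma_{\pm,j}=\pm jP/n_\pm+O(\eta)$.

For $0\le j<n_\pm$, the points $\sigma_{\pm,j}+P\mathbb Z$ are the *sites of index $j$*. Sites of index $0$ are *hubs*, and the points $\sigma_{\pm,n_\pm-1}+P\mathbb Z$ are *$\pm$ feeders*. Distinct sites are at least $P/7$ apart. Let $\delta(x)$ be the distance from $x$ to the nearest site.

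**The objective.** Choose $L_0$ with $|L_0|\le1/8$ and $|L_0'|,|L_0''|\le C$ such that $L_0(\sigma+u)=\beta^jFu$ for $|u|\le1/2$ at each site $\sigma$ of index $j$, and
$$L_0'\ge c/J\ \ (\delta\le3D),\qquad L_0'\ge\mu\ \ (\delta\le5D),\qquad|L_0'|\le C/J\ \ (\delta\ge1),\qquad|L_0'|\le C\mu\ \ (\delta\ge4D).\tag{4}$$
To do so, let the slope decrease smoothly with $\delta$, being $1/(1000D)$ on $[1,3D]$, $\mu$ on $[4D,5D]$, and $0$ from $6D$ on. Then cancel its integral over each gap by a negative bump of height $O(1/P)$ in the middle third.

Next choose $m$ supported within $1/2$ of the feeders, with $|m'|\le1/20$ and $|m''|\le C$, such that $m(\sigma+u)=k_\pm u-u^2/2$ for $|u|\le1/100$ at each $\pm$ feeder. The objective will be $L=L_0+m$, which also satisfies (4).

**The policy.** Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Put $\vartheta(x)=\chi(\delta(x)/D-2)$.

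Define a probability vector $q(x)$ on $\{0,+,-\}$. It equals $\bar q$ except within $2D$ of a $\pm$ feeder. There,
$$q_\pm(x)=\bar q_\pm W_\pm^{\chi(2-\delta(x)/D)},\qquad W_\pm=\frac12+\frac1{2\bar q_\pm},$$
and the other two entries are proportional to those of $\bar q$. Put $w_b=q_b/\bar q_b\ge1/2$. Within $D$ of that feeder, $w_\pm=W_\pm$ and the other two ratios equal $1/2$.

The state is $s=(\lambda,\nu,\theta,\varphi)$, with independent coordinates. Here $\nu,\theta$ are uniform on $[0,1]$, and $\varphi$ is uniform on $[0,2\pi]$. The law of $\lambda$ on $[1,J]$ is an equal mixture of a point mass at $J$, the uniform law, and the density proportional to $\lambda^{-2}$.

Fix a smooth $1$-periodic $\psi$ with values in $[0,1]$, equal to $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\frac34]$. Let
$$\omega_1(x)=\tfrac12\exp\big(-\lambda+\lambda\vartheta(x)\psi(\nu x/\lambda+\theta)\big),\qquad\omega_0=1-\omega_1,$$
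$$f_b(x)=m(x)+L_0(x)/w_b(x)+\tfrac14\vartheta(x)\sin(x+\varphi).$$
An action is a triple $(b,i,\zeta)\in\{0,+,-\}\times\{0,1\}\times\{\pm1\}$. Its reward is $\zeta$, and
$$\pi_x(b,i,\zeta\,|\,s)=q_b(x)\,\omega_i(x)\,\frac{1+\zeta f_b(x)}2 .$$

We have $|f_b|\le0.6$, and the first two derivatives of $\log q_b$, $\log\omega_i$ and $f_b$ are bounded by $C$. So $M,N\le C$. The mean reward given $s$ is $L_0+m+\frac14\vartheta\sin(x+\varphi)$, so the objective is indeed $L_0+m$. With $\partial$ denoting the derivative in the parameter,
$$X=\zeta\,\frac{\partial\pi_y-\beta\,\partial\pi_x}{\pi_y},\qquad\mathbb E|X|\le C,\qquad|X|\le C\Big(1+\frac{\pi_x}{\pi_y}\Big)\le\frac C\alpha\,e^{J\vartheta(x)}.\tag{5}$$

**Three properties.** Let $g_{\max}=e^J/200$. Call $(x,g)$ *primed* if, starting from it, with probability at least $e^{-C_1J}$ all iterates after the first $1000$ have $\delta\le1$. Here $C_1$ is a large absolute constant.

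**Lemma 12 (Trapping).** If $x$ is within $e^{-J}$ of a hub and $|g-F-E_+|\le e^{-J}$, then with probability at least $1/2$ all later iterates have $\delta\le1$.

**Lemma 13 (Entry).** The pair $(x,g)$ is primed in each of these cases:

(a) $\vartheta(x)\ge1/2$, $|v|\ge J$ and $|g|\le g_{\max}$;

(b) $2J\le|v|\le3J$;

(c) $|v|<2J$ and $\mathbb P(|v^+|>3J)>0$.

**Lemma 14 (Heating).** If $|v|<2J$, the expected time to reach a primed pair is at most $\exp(CJ\alpha/\eta^2)$.

**Conclusion.** Call a time *open* if $\vartheta(\xi_t)\ge1/2$ and $|g_t|\le g_{\max}$. At an open time, Lemma 13(a) or Lemma 14 applies. So there is an integer $n\le\exp(CJ\alpha/\eta^2)$ such that, with conditional probability at least $e^{-C_1J}/2$, no open time occurs $n$ or more steps later. By the strong Markov property, the expected number of open times is at most $2ne^{C_1J}$.

Initially $|g_0|\le C\le g_{\max}$. If $\vartheta(x)<1/2$, then (5) gives $|X|\le C\alpha^{-4}\le\alpha g_{\max}$, which preserves $|g|\le g_{\max}$. Hence each excursion above $g_{\max}$ begins just after an open time, at height at most $C\alpha^{-7}$. During an excursion, $\mathbb E|g^+|\le\beta|g|+C\le|g|-1$, so its expected length is at most $C\alpha^{-7}$.

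At every remaining time $\vartheta(\xi_t)<1/2$, so $\delta(\xi_t)<3D$ and $L'(\xi_t)\ge c/J$. Since $J\asymp\log(1/\eta)$ and $\alpha/\eta^2\ge1$, the theorem follows. ∎

### 6.4 Proof of Corollaries 8 and 9

For Corollary 8, apply Theorem 6 with $p=\alpha/(16K^2\eta^2)\ge8$. Since $3K\eta\le\sqrt\eta$, the extra term is at most $K^2\eta^{p/4}\le K^2\alpha$ when $T\le\eta^{-p/4}$. The second claim follows from Theorem 7 once $T$ exceeds twice the expected count.

For Corollary 9, take $\alpha=\epsilon^2/(16K^2)$ and $S_0=\lceil1/\epsilon\rceil$. With $p=6$ and $\eta=\sqrt\alpha/(10K)$, Theorem 6 gives $G_T\le\epsilon^2/2$ for some $T=O(\epsilon^{-3})$, uniformly in $\xi_0$. This is part 1. Restarting every $T$ iterations gives $G_{T'}\le\lceil T'/T\rceil T\epsilon^2/(2T')\le\epsilon^2$ for all $T'\ge T$, which is part 2.

Theorem 5 with its largest allowed $\eta$ gives the upper bound in part 3. By Lemma 4, the lower bound follows once we show $\eta\le C\epsilon^2\log(1/\epsilon)$, and for this we may assume $\alpha\le C\epsilon^2$. If $\eta<C\alpha\log(1/\alpha)$, we are done. Otherwise Theorem 7 forces $c/\log(1/\eta)\le\epsilon$, so $\eta\le e^{-c/\epsilon}\le\epsilon^2$. ∎

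## 7 Final Remarks

The moving average controls the importance weights long enough to reach the $\epsilon^{-3}$ rate, but at that rate it cannot replace restarting in an indefinite run. Our negative results concern constant parameters and one trajectory per iteration, and the hard problem depends on $(\eta,\alpha)$. They do not assert failure for tabular softmax or linear Gaussian policies. We leave the corresponding threshold for larger mini-batches open.

## A Proof of Auxiliary Lemmas

### A.1 Proof of Lemma 3

The Jacobian of $d^y(x)$ in $x$ is $\sum_h\gamma^hr(s_h,a_h)w_h(Z_hZ_h^\top+\nabla Z_h)$. Under Assumption 1,
$$|L|\le HR,\qquad \|Z_h\|\le HM,\qquad\|\nabla Z_h\|\le HN,\qquad w_h\le e^{HM\|x-y\|},\qquad\mathbb Ew_h=1.$$
These bounds and integration along $[x,y]$ give (a) and (b).

For Gaussian policies, let $V$ be one plus the sum of the absolute values of the $H$ standardized action noises. For $\|x-y\|\le1$ we have $\|Z_h\|\le K'V$, $\|\nabla Z_h\|\le K'$ and $w_h\le e^{K'V}$, with $K'$ independent of $x,y$. All exponential moments of $V$ are finite, which gives (a). ∎

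### A.2 Proof of Lemma 4

Take a uniform state $\varphi\in[0,2\pi]$, actions $\zeta=\pm1$ with reward $\zeta$, and
$$\pi_x(\zeta|\varphi)=\tfrac12+\tfrac\zeta8\big(\cos x+\sin(x+\varphi)\big),\qquad L(x)=\tfrac14\cos x .$$
Rescaling by $\kappa\ge C$ puts this problem in $\mathcal U$. We work in the unscaled problem, with step $\bar\eta=\eta/\kappa^2$ and accuracy $\bar\epsilon=\kappa\epsilon$.

By (1), $Y=\alpha Y_0+Y_1$ with centered terms, where $Y_0=d(y)-L'(y)$. We have $|Y_0|\le C$ and $|Y_1|\le C\bar\eta|g|$. Conditioning on $\varphi$ shows that $\mathbb EY_0^2\ge1/32$. For large $\kappa$,
$$\mathbb E(e^+)^2\le(1-\alpha/2)e^2+C\alpha^2+\alpha L'(x)^2.\tag{6}$$

First take $\kappa=1/(16\epsilon)$ and $\xi_0=\pi/2$. By (6), $\mathbb Eg_t^2\le C$, so $\mathbb E|\xi_t-\xi_0|\le C\bar\eta t$. For $t\le c/\bar\eta$, we therefore have $|L'(\xi_t)|\ge1/8=2\bar\epsilon$ with probability at least $1/2$. This proves $T_0\ge c/(\eta\epsilon^2)$.

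Now let $\kappa$ be a large absolute constant. We may assume $\bar\epsilon^2\le\alpha$. Write $\langle\cdot\rangle$ for the upper limit of time-averaged expectations. Then $\langle L'^2\rangle\le\bar\epsilon^2$, and (6) gives $\langle e^2\rangle,\langle g^2\rangle\le C\alpha$.

Put $\iota=\bar\eta/\sqrt\alpha\le\kappa^{-2}$ and $z=x+\bar\eta e/\alpha$. Then $z^+-z=I_1+I_2$, where
$$I_1=\bar\eta(L'(x)+Y_0),\qquad I_2=\bar\eta Y_1/\alpha,\qquad\langle I_2^2\rangle\le C\bar\eta^2\iota^2,\qquad\langle\sin^2z\rangle\le C(\bar\epsilon^2+\iota^2).$$
Taylor's theorem gives
$$\sin^2z^+-\sin^2z\ge(I_1+I_2)\sin2z+(1-2\sin^2z)I_1^2-C(|I_1|^3+|I_1I_2|+I_2^2).$$
The left side has time average zero. By Cauchy–Schwarz,
$$\bar\eta^2/32\le C\bar\eta\bar\epsilon(\bar\epsilon+\iota)+C\bar\eta^2(\bar\epsilon^2+\iota).$$
For large $\kappa$ and small $\epsilon$, this gives $\bar\eta\le C\bar\epsilon^2+C\bar\epsilon\bar\eta/\sqrt\alpha$. So $\bar\eta\le C\bar\epsilon^2$ or $\alpha\le C\bar\epsilon^2$. ∎

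### A.3 Proof of Lemma 12

A *lap* goes from a hub to the next hub in direction $\pm$ in $n=n_\pm$ steps. Write $k=k_\pm$. At the lap's site $\sigma$ of index $j$, measure the deviation by
$$z=(z_1,z_2)=\big(x-\sigma,\ \sqrt\eta\,(e-\beta^jE_\pm)\big).$$
Thus $z=0$ means $(x,g)=(\sigma,g_{\pm,j})$. Suppose a lap starts with $\|z\|\le\alpha^2$.

Near the sites, $\vartheta=0$, the vector $q$ is locally constant, and $\omega_i$ cancels from (5). The step into the site that is neither a hub nor a feeder has $X=0$. The steps into a feeder and into a hub have, respectively,
$$X=\frac{m'(y)}{1+\zeta f_b(y)},\qquad X=\frac{(1-\beta^n)F-\beta w_b(x)(k-z_1)}{1+\zeta Fz_1^+}.\tag{7}$$

For $z=0$, the lap therefore ends exactly at a hub, with $e=\beta^nE_\pm+\beta k(1-w_b)$. If $w_b=1/2$, this equals $E_\pm$. If $w_b=W_\pm$, it equals $E_\mp$. We call the second event a *reversal*, after which the next lap has the opposite direction. Its probability is $\bar q_\pm$ for every $z$ considered here.

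Suppose there is no reversal. Expanding (7) shows that $z^+=A_0z$ on the first $n-1$ steps and $z^+=A_1z$ on the last, up to errors described below, where
$$A_0=\begin{pmatrix}1&\sqrt\eta\\0&\beta\end{pmatrix},\qquad A_1=\begin{pmatrix}1-\eta&\sqrt\eta\\-\beta\sqrt\eta/2&\beta\end{pmatrix}.$$
Each of the last two steps adds $\sqrt\eta\,\zeta\varrho z_1^++O(\|z\|^2)$ to $z_2^+$. The coefficient $\varrho$ depends only on the step and on $b$, and $|\varrho|\le1/400$. Each sign $\zeta$ has conditional mean $O(\|z\|)$.

The deviation at the end of the lap is thus $z'=Az+\Xi z+O(\|z\|^2)$, where
$$A=A_1A_0^{n-1}=I+\sqrt\eta\begin{pmatrix}0&n\\-1/2&0\end{pmatrix}+O(\eta),\qquad\det A=\beta^n(1-\eta/2).$$
The random matrix $\Xi$ has mean $O(\|z\|)$, and $\Xi z=(0,\sqrt\eta\,\varrho'z_1)+O(\eta\|z\|)$ with $|\varrho'|\le1/200$.

Define the quadratic form
$$Q_\pm(z)=\det[Az,z]/\sqrt\eta=\tfrac12z_1^2+nz_2^2+O(\sqrt\eta\,\|z\|^2).$$
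It satisfies $Q_\pm(Az)=(\det A)Q_\pm(z)$. Therefore
$$\mathbb E[Q_\pm(z')\mid\text{no reversal}]\le(1-\tfrac\eta2)Q_\pm(z)+\frac{3\eta z_1^2}{200^2}+O(\eta^{3/2}\|z\|^2)\le(1-\tfrac\eta4)Q_\pm(z).$$
After a reversal, measure $z'$ from $E_\mp$. Then (7) gives $\|z'\|\le C\|z\|/\alpha$, so $Q_\mp(z')\le\alpha^{-3}Q_\pm(z)$.

Let $V=Q^{1/J}$, using the form of the current direction. Jensen's inequality and $\alpha^{-3/J}=e^{1/2}$ give
$$\mathbb EV'\le\Big(1-\frac\eta{4J}+C\alpha\Big)V\le V,$$
because $\mu J$ is small. So $V$ is a supermartingale over laps until $\|z\|>\alpha^2$. Initially $Q\le C\alpha^{12}$, and at that exit $Q\ge c\alpha^4$. The maximal inequality bounds the exit probability by $(C\alpha^8)^{1/J}<1/2$. ∎

### A.4 Proof of Lemma 13

Say that $s$ *separates* $x$ and $y$ if $\psi(\nu\,\cdot/\lambda+\theta)$ equals $1$ near $x$ and $0$ near $y$. Given $\lambda\le|v|$, this has probability at least $1/32$. Indeed, $\theta'=\nu x/\lambda+\theta$ modulo $1$ is uniform and independent of $(\lambda,\nu)$, and $\nu v/\lambda$ modulo $1$ has density at least $1/2$.

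**Steering.** If $\vartheta(x)\ge1/2$ and $|v|\ge J$, then
$$\mathbb P(X\in I)\ge e^{-3J}|I|\quad\text{for every interval }I\subset\big[-e^{J\vartheta(x)}/40,\ e^{J\vartheta(x)}/40\big].\tag{8}$$
To prove this, condition on $\lambda=J$ and separation. The action $(0,1,1)$ has probability at least $ce^{-J}$, and for it
$$X=\partial\log\pi_y-\frac{\beta e^{J\vartheta(x)}}{w_0(y)(1+f_0(y))}\Big[f_0'(x)+J\vartheta'(x)(1+f_0(x))\Big].$$
Since $|J\vartheta'|\le1/50$, the bracket is within $1/16$ of $\frac14\vartheta(x)\cos(x+\varphi)$. The denominator lies in $[0.2,1.6]$. So $X$ is a $Ce^J$-Lipschitz function of $\varphi$ whose range covers the interval in (8). The preimage of $I$ has measure at least $ce^{-J}|I|$, and (8) follows.

Call a transition *quiet* if $|X|\le C$. By (5), we can choose $C$ so that this always has probability at least $1/2$.

**Case (a).** Index the run from the given pair. By (8), $v_1$ can be steered within an interval about $\beta v_0$ of radius $\eta e^{J/2}/40\ge10P$. Choose a subinterval of length $P$ on which $|v_1|\ge P$.

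The values in it for which $\xi_1+v_1$ or $\xi_1+(1+\beta)v_1$ lies within $4D$ of a site have measure $O(D)$. So there is a unit interval on which both distances are at least $4D-2$. Steer $v_1$ into it, and let the next transition be quiet. Then $\vartheta(\xi_2)=\vartheta(\xi_3)=1$, $|v_2|\ge J$ and $|g_2|\le2g_{\max}$.

Now (8) reaches all of $[-3g_{\max},3g_{\max}]$. Steer $g_3$ so that $\xi_4$ is within $e^{-J}$ of a hub whose distance from $\xi_3$ is between $P$ and $2P$. Then $|v_3|\ge J$ and $|g_3|\le2g_{\max}$, so we can steer $g_4$ to within $e^{-J}$ of $F+E_+$. The whole sequence has probability at least $e^{-CJ}$, and Lemma 12 applies at its end.

**Case (b).** During $601$ quiet transitions, the steps keep their sign and have length in $[J,4J]$. The components of $\{\delta<3D\}$ have length $600J$ and are more than $4J$ apart. So one of the pairs visited falls under case (a).

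**Case (c).** Fix a state $s$ and an action that give $|v^+|>3J$, and move $(\nu,\theta)$ continuously to $(0,0)$. There $\omega_i$ does not depend on the parameter. Since $\log W_\pm\le J/5$ and $|v|<2J$,
$$q_b(x)/q_b(y)\le\max(2,e^{J/125})\le\eta^{-1/10}.$$
So at this endpoint (5) gives $|v^+|\le2J+1$. Some intermediate state therefore gives $|v^+|=5J/2$.

In the coordinates $(\lambda,\nu,\theta',\varphi)$, the function $X$ is $e^{CJ}$-Lipschitz. The law of the state dominates $c/J$ times Lebesgue measure, and every action has probability at least $c\alpha e^{-J}$. Hence case (b) is reached in one step with probability at least $e^{-CJ}$. ∎

### A.5 Proof of Lemma 14

Let $p=C_2\alpha/\eta^2$ with $C_2$ a large absolute constant. Choose a $1$-Lipschitz $\Gamma$ with $|\Gamma|\le6D$ and $\Gamma(\sigma+u)=u$ for $|u|\le6D$ at every site. Define
$$U=e+\mu\Gamma(x),\qquad\rho(u)=\mu+(|u|-6\mu D)_+,\qquad\Phi'(u)=\exp\Big(p\int_0^u\frac{dt}{\rho(t)}\Big),\qquad\Phi(0)=0.$$
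We show that whenever $|v|<2J$,
$$\mathbb E\Phi(U^+)-\Phi(U)\ge\alpha\mu\,\Phi'(U).\tag{9}$$

Put $r_0=\rho(U)/p$ and $\Lambda(z)=\sqrt{r_0^2+z^2}-r_0$. This function is convex, $1$-Lipschitz and comparable to $\min(z^2/r_0,|z|)$. Within distance $r_0$ of $U$ we have $\Phi''\ge c\Phi'(U)/r_0$. By convexity of $\Phi$, for all $z$,
$$\Phi(U+z)\ge\Phi(U)+\Phi'(U)\,[z+c\Lambda(z)].\tag{10}$$
Moreover $U^+-U=\Delta+Y$, where $\Delta=-\alpha e+\mu(\Gamma(y)-\Gamma(x))$.

If $\delta(x)\le5D$, then $\Delta=\alpha(g-e)=\alpha L'(x)\ge\alpha\mu$, and (9) follows.

Now suppose $\delta(x)>5D$, so that $\delta(y)>4D$. Let $\bar g=\mu+|g|$, and note that $\eta\bar g=\alpha+|v|$. By (4), $|\Delta|\le C\alpha\bar g$ and $r_0\le C\bar g/p$. It suffices to prove
$$\mathbb E\Lambda(Y)\ge c\bar g\min(p\eta^2,\eta/J)=c\alpha\bar g\min\big(C_2,\,1/(\mu J)\big).\tag{11}$$
Indeed, for large $C_2$ and small $\mu J$, this term dominates $|\Delta|$ in (10) and gives (9).

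*Steps with $|v|\le3$.* We have $\mathbb E[Y|s]=\frac14[\cos(y+\varphi)-\beta\cos(x+\varphi)]$. This is a sinusoid in $\varphi$ with amplitude
$$\tfrac14\sqrt{\alpha^2+4\beta\sin^2(v/2)}\ge c\eta\bar g.$$
Jensen's inequality gives (11).

*Steps with $3<|v|<2J$.* Consider the states with $\lambda\in[|v|/3,|v|/2]$ that separate $x$ and $y$ and have $|\cos(x+\varphi)|\ge0.9$. They have probability at least $c(1/|v|+|v|/J)$. Given such a state, $i=1$ has probability $e^{-\lambda}/2$, and then
$$|X|=\frac{|f_b'(y)-\beta e^\lambda f_b'(x)|}{1+\zeta f_b(y)}\ge\frac{0.2\,e^\lambda-0.26}{1.6}\ge\frac{e^\lambda}{16}.$$
Since $|\mathbb EX|\le C\mu$, we get $|Y|\ge e^\lambda/20$. Hence
$$\mathbb E\Lambda(Y)\ge c\Big(\frac1{|v|}+\frac{|v|}J\Big)\min\Big(\frac{e^{|v|/3}}{r_0},1\Big)\ge c\min\Big(\frac{v^2}{r_0},\frac{|v|}J\Big).$$
This gives (11), and so (9) is proved.

By Lemma 13(b) and (c), we have $|v|<2J$ before the first primed pair and $|v|\le3J$ at it. On this range $|U|\le CJ/\eta$, so
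$$|\log\Phi'(U)|\le p\big(6D+\log(1+|U|/\mu)\big)\le CpJ.$$
Thus $|\Phi(U)|\le e^{CpJ}$, while the drift in (9) is at least $e^{-CpJ}$. Optional stopping bounds the expected time by $e^{CpJ}$. ∎
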